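\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mean}{\mathsf{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\oH}{\overline{H}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{The query complexity of log-concave sampling when the covariance of the gradient noise is unknown}
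\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling methods for large data sets see the gradient of the log-density only through unbiased estimates, whose covariance is unknown and changes from one point to another. We determine the cost of this noise for $\alpha$-strongly log-concave targets with condition number~$\kappa$ in dimension~$d$. If the noise has variance at most~$\sigma^2$ in each direction and its norm is subexponential at scale~$\tau$, then $\widetilde{\mathcal{O}}(\kappa+\kappa^{2/3}d^{1/3}+\sigma^2/\alpha+\tau/\sqrt{\alpha})$ queries suffice from a cold start, with a polylogarithmic dependence on the total variation error. The best previous bound of this type was $\widetilde{\mathcal{O}}(\kappa\sqrt{d}+\tau^2/\alpha)$. We prove that our two noise terms are necessary, already for Gaussian targets and Gaussian noise. The price of not knowing the covariance is therefore the square root of its trace. For sub-Gaussian noise whose variance proxy~$\sigma^2$ is at least the smoothness constant, the minimax complexity is $\sigma^2/\alpha+\sigma\sqrt{d/\alpha}$ up to logarithms, jointly in all the parameters. The sampler never estimates the covariance: each stochastic gradient acts through a velocity jump which carries the friction needed to absorb its own noise.
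\end{abstract}

\section{Introduction}

Many tasks in Bayesian inference and machine learning require a sample from a probability measure $\mu\propto\rme^{-f}$ on~$\R^d$ whose potential~$f$ is a sum over a large data set. Since~\cite{WT11}, it has been common to replace~$\nabla f$ by an unbiased estimate computed from a few data points. A basic question is how many such estimates are needed to produce one sample with total variation error at most~$\delta$. We study it in the standard setting where~$f$ is $\alpha$-strongly convex and $\beta$-smooth, with condition number~$\kappa=\beta/\alpha$.

Most guarantees concern discretizations of Langevin dynamics; see for instance~\cite{DK19,DNR23,PW26}. The gradient noise heats these dynamics, and two remedies have been developed. One is to subtract an estimate of the noise covariance from that of the injected Gaussian noise (see~\cite{VZT16,YWLK26}). The other is to increase the friction, either by a feedback loop (see~\cite{JL11,Ding14}) or in proportion to an empirical covariance (see~\cite{Shang15}). The bias of the resulting schemes is a power of the time step, so that their cost is polynomial in~$1/\delta$. Piecewise deterministic samplers, in contrast, keep the correct invariant measure when gradients are subsampled; see~\cite{BVD18,PGCP17,BFR19}.

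The best known bound with a polylogarithmic dependence on~$1/\delta$ is due to Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR26}. When the noise~$\xi$ satisfies $\E\,\rme^{|\xi|/\tau}\leq2$, their method uses $\widetilde{\mathcal{O}}(\kappa\sqrt d+\tau^2/\alpha)$ queries. The quantity~$\tau^2$ plays the role of the trace of the noise covariance. A lower bound of order~$\tau^2/\alpha$ goes back to Chatterji, Bartlett and Long~\cite{CBL22}, but their oracle puts all its variance on a single coordinate. When the noise is spread out, with variance~$\sigma^2$ in each direction, the upper bound becomes $\kappa\sqrt d+\sigma^2d/\alpha$, while the lower bound is only~$\sigma^2/\alpha$. The lower bounds of~\cite{CCDR26} do not grow with the dimension either (see Remark~7 there), and the sharp result of~\cite{OW26} for noise of finite variance holds in fixed dimension. The cost of light-tailed gradient noise was thus known only up to a factor~$d$.

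We close this gap up to logarithms, and find that neither bound is sharp. For noise with variance at most~$\sigma^2$ in each direction and norm of order~$\tau$, the cost of the noise is
\begin{equation}
\label{eq:main}
\frac{\sigma^2}{\alpha}+\frac{\tau}{\sqrt\alpha}.
\end{equation}
For Gaussian noise with covariance~$\Sigma$, this reads $\|\Sigma\|_{\rm op}/\alpha+\sqrt{\operatorname{Tr}(\Sigma)/\alpha}$. Our upper bound (Theorem~\ref{thm:upper}) allows the law of the noise to be non-Gaussian and to depend on the query point in an arbitrary measurable way. It adds to~\eqref{eq:main} a term $\kappa+\kappa^{2/3}d^{1/3}$ which does not involve the noise, and which for $\kappa\leq d$ is the rate obtained in~\cite{CCRZ26} with exact gradients. Our lower bound (Theorem~\ref{thm:lower}) uses only Gaussian targets and Gaussian noise with a constant covariance. On these instances the second term of~\eqref{eq:main} disappears if the covariance is revealed. For sub-Gaussian noise with $\sigma^2\geq\beta$, the two theorems match in all the parameters (Corollary~\ref{cor:tight}). In particular, when $\alpha$, $\beta$ and~$\sigma$ are of order one, sampling takes~$\sqrt d$ queries up to logarithms, whereas~$d^{o(1)}$ exact first order queries suffice for $\kappa\leq2$ at constant accuracy; see~\cite{OpenAI26}.

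The algorithm has the outer structure of the proximal bouncy particle sampler of~\cite{CCLZ26}, which combines the augmentation of~\cite{LST21}, a reflection of the auxiliary variable, and half a period of the harmonic flow used in~\cite{BGKR20}; see also~\cite{YGC26}. That method is analyzed for exact gradients and a warm start. We replace its bounces by small random velocity jumps, related to those of~\cite{MRZ23}, whose average effect is the correct force together with a friction proportional to the second moment of the noise. We then show that the error caused by this friction is controlled by the entropy it dissipates. To conclude from a cold start, we pair the velocity with an optimal transport displacement. This idea was introduced by Lu~\cite{Lu26}; related entropy estimates are obtained in~\cite{MW26,MSWW26} for Hamiltonian flows with random durations, and in~\cite{BR26} for a splitting scheme. Our discrete time version relies on the functional Santal\'o inequality.

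The outline is the following. Section~\ref{sec:setting} describes the oracle model and states the results. In Section~\ref{sec:local}, we introduce the velocity jumps and analyze them for a measure close to a standard Gaussian. They are assembled into a sampler for~$\mu$ in Section~\ref{sec:global}. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:discussion} lists some questions which remain open.

\section{Sampling with stochastic gradients}
\label{sec:setting}

We fix the notation and recall a few classical inequalities in Section~\ref{sec:entropy}, before stating the assumptions and the complexity bounds in Section~\ref{sec:results}.

\subsection{Some elements on relative entropy}
\label{sec:entropy}

We write~$\gamma$ for the standard Gaussian measure on~$\R^d$ and $\mean(\rho)$ for the mean of a probability measure~$\rho$. Relative entropy, total variation distance and quadratic Wasserstein distance are denoted by $\KL$, $\TV$ and~$\mathcal{W}_2$. A probability measure is called \emph{regular} if it has an almost everywhere positive density. The letters~$c,C$ stand for positive absolute constants which may change from line to line, while $C_0,C_1,C_2$ are large absolute constants, fixed in this order.

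We freely use the chain rule, the convexity of relative entropy, the data processing and Pinsker inequalities, and the variational inequality $\int\varphi\,d\rho\leq\KL(\rho|\nu)+\log\int\rme^\varphi d\nu$. When~$\nu$ is $a$-strongly log-concave, Talagrand's inequality gives
\begin{equation}
\label{eq:T2}
|\mean(\rho)-\mean(\nu)|^2\leq\mathcal{W}_2(\rho,\nu)^2\leq\frac2a\,\KL(\rho|\nu).
\end{equation}
When $a=1$ and~$w_*$ is the mode of~$\nu$, one also has, for any $1$-Lipschitz function~$\varphi$ with mean~$0$ under~$\nu$ and any $\lambda\in\R$,
\begin{equation}
\label{eq:conc}
\int|w-w_*|^2\,\nu(dw)\leq d,\qquad\int\rme^{\lambda\varphi}\,d\nu\leq\rme^{\lambda^2/2}.
\end{equation}
The first bound follows from an integration by parts; for the second one and~\eqref{eq:T2}, see~\cite{BGL14}.

\subsection{Oracle model and complexity bounds}
\label{sec:results}

\begin{assumption}
\label{ass:f}
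The potential $f\in C^2(\R^d)$ satisfies $\alpha\Id_d\leq\nabla^2f\leq\beta\Id_d$ with $\alpha>0$, and its minimizer satisfies $|x_*|^2\leq d/\alpha$.
\end{assumption}

\begin{assumption}
\label{ass:noise}
A query at~$x$ returns $\nabla f(x)+\xi$, where~$\xi$ is a fresh draw from a law which depends only on~$x$, in a measurable way, and is such that
\[
\E\,\xi=0,\qquad\E\left[\xi\xi^T\right]\leq\sigma^2\Id_d,\qquad\E\,\rme^{|\xi|/\tau}\leq2.
\]
\end{assumption}

An algorithm knows $d,\alpha,\beta,\sigma,\tau,\delta$, and may be randomized and adaptive. It is \emph{$\delta$-accurate} for a given potential and oracle if the law of its output, over all the randomness including that of the oracle, is within total variation distance~$\delta$ of $\mu\propto\rme^{-f}$.

\begin{theorem}
\label{thm:upper}
Let $0<\delta\leq1/10$ and
\[
\Lambda=\kappa+\kappa^{2/3}d^{1/3}+\frac{\sigma^2}{\alpha}+\frac{\tau}{\sqrt\alpha}.
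\]
There is an algorithm which makes at most $C\Lambda\log^5(\Lambda/\delta)$ queries, and is $\delta$-accurate whenever Assumptions~\ref{ass:f} and~\ref{ass:noise} hold.
\end{theorem}

The algorithm performs~$\mathcal{O}(d)$ elementary operations and scalar random draws per query. Note that the last condition of Assumption~\ref{ass:noise} implies $\E|\xi|^2\leq2\tau^2$, so that one may always take $\sigma^2=2\tau^2$. Up to logarithms, Theorem~\ref{thm:upper} is therefore never worse than the bound of~\cite{CCDR26} quoted in the introduction.

\begin{theorem}
\label{thm:lower}
Suppose that $2\sigma\leq\tau\leq2\sigma\sqrt d$ and $0<\delta\leq\min\{1/10,\sigma^2/\alpha\}$. If an algorithm makes at most~$T$ queries and is $\delta$-accurate whenever Assumptions~\ref{ass:f} and~\ref{ass:noise} hold, then
\[
T\geq c\left(\frac{\sigma^2}{\alpha}+\frac{\tau}{\sqrt\alpha}\right).
\]
This remains true if accuracy is required only for the admissible instances where $f(x)=\alpha|x-m|^2/2$ and $\xi\sim\Norm(0,\sigma^2P)$, with~$P$ an orthogonal projector which does not depend on~$x$.
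\end{theorem}

The range of~$\tau$ in Theorem~\ref{thm:lower} is the one which is natural for sub-Gaussian noise. Indeed, suppose that~$\xi$ takes values in a subspace of dimension~$k\geq1$ and that
\begin{equation}
\label{eq:subG}
\forall\theta\in\R^d,\qquad\E\,\rme^{\theta\cdot\xi}\leq\rme^{\sigma^2|\theta|^2/2}.
\end{equation}
Then~$\xi$ is centered with covariance at most~$\sigma^2\Id_d$. Averaging~\eqref{eq:subG} over a Gaussian vector~$\theta$ in the subspace gives $\E\,\rme^{|\xi|^2/(4\sigma^2k)}\leq(1-\frac1{2k})^{-k/2}\leq\sqrt2$. Since $t\leq t^2+1/4$ and $\sqrt2\,\rme^{1/4}\leq2$,
\begin{equation}
\label{eq:subG_tau}
\E\exp\left(\frac{|\xi|}{2\sigma\sqrt k}\right)\leq2.
\end{equation}

\begin{corollary}
\label{cor:tight}
Suppose that $\sigma^2\geq\beta$ and $0<\delta\leq1/10$, and set $\Lambda_\star=\sigma^2/\alpha+\sigma\sqrt{d/\alpha}$. Let~$T_\star$ be the smallest number of queries with which an algorithm can be $\delta$-accurate for all potentials satisfying Assumption~\ref{ass:f} and all oracles whose noise satisfies~\eqref{eq:subG} at each point. Then
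\[
c\,\Lambda_\star\leq T_\star\leq C\Lambda_\star\log^5(\Lambda_\star/\delta).
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:subG_tau}, Theorem~\ref{thm:upper} applies with $\tau=2\sigma\sqrt d$. Moreover $\kappa^{2/3}d^{1/3}\leq\kappa+\sqrt{\kappa d}\leq\Lambda_\star$, so that $\Lambda\leq4\Lambda_\star$. The Gaussian oracles of Theorem~\ref{thm:lower} satisfy~\eqref{eq:subG}, which gives the lower bound.
\end{proof}

The change of variables $x\mapsto\sqrt\alpha\,x$ replaces $(\alpha,\beta,\sigma,\tau)$ by $(1,\kappa,\sigma/\sqrt\alpha,\tau/\sqrt\alpha)$. We therefore assume from now on that $\alpha=1$.

\section{Velocity jumps for nearly Gaussian measures}
\label{sec:local}

The elementary step of the sampler acts on a measure of the form
\[
\nu(dw)\propto\exp\left(-U(w)-\frac{|w|^2}{2}\right)dw,
\]
where~$U$ is convex with a small curvature. We denote its mode by~$w_*$, so that $w_*=-\nabla U(w_*)$ and $|w_*|\leq|\nabla U(0)|$. We define in Section~\ref{sec:dynamics} a Markov kernel which approximately reflects~$w$ through~$w_*$. We show in Section~\ref{sec:local_estimates} that it almost preserves~$\nu$, and estimate its action on means. The following smallness conditions are in force in the whole section, where the constants~$C$ do not depend on~$C_0$.

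\begin{assumption}
\label{ass:local}
The function $U\in C^2(\R^d)$ satisfies $0\leq\nabla^2U\leq\ell\,\Id_d$. A query at~$w$ returns $g(w)=\nabla U(w)+\xi$, where~$\xi$ is a fresh draw from a law depending only on~$w$. For some integer $A\geq C_0$ and some $\varepsilon\in(0,1]$, and with $\chi=\varepsilon/(C_0A^2)$,
\[
|\xi|\leq A^{-2},\qquad|\E\,\xi|\leq\rme^{-A/2},\qquad\E\left[\xi\xi^T\right]\leq\chi\Id_d,\qquad\ell+\ell^2d+\rme^{-A/2}\leq\chi.
\]
\end{assumption}

In the application, $A$ is logarithmic in the parameters and~$\varepsilon$ is of the order of the step size. The norm of the noise is thus only logarithmically small, and the stronger condition bears on its variance in each direction.

\subsection{Presentation of the dynamics}
\label{sec:dynamics}

\paragraph{Choice of a center.} Set $z_0=0$ and $z_{i+1}=-g(z_i)$, until the first index~$i$ such that $|z_{i+1}-z_i|\leq1$. Make a new query at~$z_i$ and define the center as $z=-g(z_i)$.

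\begin{lemma}
\label{lem:center}
This procedure makes at most $5+\log_2(1+|\nabla U(0)|)$ queries, and $\zeta=z-w_*$ satisfies $|\zeta|\leq2A^{-2}$ and $\E[\zeta\zeta^T]\leq3\chi\Id_d$.
\end{lemma}

\begin{proof}
The distances $\Delta_i=|z_i-w_*|$ satisfy $\Delta_{i+1}\leq\ell\Delta_i+A^{-2}$ with $\ell\leq1/2$, hence $\Delta_i\leq2^{-i}|w_*|+2A^{-2}$. The stopping criterion therefore holds as soon as $2^i\geq4|w_*|$. When it holds, $\Delta_i\leq1+\Delta_{i+1}$ implies $\Delta_i\leq3$. Finally $\zeta=\nabla U(w_*)-\nabla U(z_i)-\xi$, where the difference of gradients has norm at most~$3\ell$ and~$\xi$ is the noise of the last query. Thus $|\zeta|\leq3\ell+A^{-2}$ and $\E[\zeta\zeta^T]\leq(18\ell^2+2\chi)\Id_d$.
\end{proof}

\paragraph{Flow and jumps.} Given the initial point~$w_0$, draw the center~$z$ and a velocity $v_0\sim\gamma$ independently. Between the times of a Poisson process of rate~$1$, the state follows the harmonic flow
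\[
\dot w_t=v_t,\qquad\dot v_t=-(w_t-z).
\]
At each Poisson time, make one query at the current position~$w$, draw $G\sim\Norm(0,1)$, and set
\begin{equation}
\label{eq:rns}
r=g(w)+z,\qquad n=Ar,\qquad s=n\cdot v+\sqrt{(1-|n|^2)_+}\;G,\qquad\cA=\{|n|\leq1,\ |s|\leq A\}.
\end{equation}
Let~$\gamma_A$ be the law~$\Norm(0,1)$ conditioned on $[-A,A]$. The velocity is then replaced by $v+J$, where
\begin{equation}
\label{eq:jump}
J=(S-s)\,n\,\one_{\cA},\qquad S\sim\left(1-\frac SA\right)\gamma_A(dS),
\end{equation}
the variable~$S$ being drawn independently. Note that $|J|\leq2A$. We denote by $K_t(w_0,\cdot)$ the law of~$w_t$.

\begin{remark}
If the truncations are ignored, the mean jump given~$r$ and~$v$ is $-r-A^2rr^Tv$. The first term completes the harmonic force to $-w-\nabla U(w)$ on average. The second one is a friction of rank one. A single jump only requires $|n|\leq1$, which leads to the term~$\tau$ in~\eqref{eq:main}. The averaged friction matrix~$A^2\E[rr^T]$ must be small in operator norm, which leads to the term~$\sigma^2$.
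\end{remark}

\subsection{Error estimates}
\label{sec:local_estimates}

\begin{proposition}
\label{prop:local}
Suppose that Assumption~\ref{ass:local} holds with~$C_0$ large enough, and set $\iota=\rme^{-A/5}$. Let~$\rho$ be a regular measure with $H=\KL(\rho|\nu)<+\infty$. Then~$\rho K_t$ is regular and
\begin{equation}
\label{eq:local_entropy}
\forall t\in[0,\pi],\qquad\KL(\rho K_t|\nu)\leq(1+\varepsilon)H+\iota.
\end{equation}
Moreover, with $\cD=(1+\varepsilon)H+\iota-\KL(\rho K_\pi|\nu)\geq0$,
\begin{equation}
\label{eq:local_mean}
\left|\mean(\rho)+\mean(\rho K_\pi)-2\mean(\nu)\right|^2\leq\varepsilon\cD+\varepsilon^2H+\iota.
\end{equation}
\end{proposition}

The estimate~\eqref{eq:local_mean} says that~$K_\pi$ reflects the mean of~$\rho$ through that of~$\nu$, up to a small error. A bound of order~$\varepsilon H$ would not be enough for our purposes. The term of order~$\varepsilon$ involves instead the entropy dissipation~$\cD$, which is summable along the iterations.

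\begin{proof}
We work in the variable $u=w-w_*$ and keep the notation~$\rho,\nu$ for the translated measures. Then $\nu\propto\rme^{-V(u)-|u|^2/2}$ with $V(u)=U(w_*+u)+w_*\cdot u$, and
\[
|\nabla V(u)|\leq\ell|u|,\qquad r=\nabla V(u)+\xi+\zeta,\qquad\mean(\nu)=-\int\nabla V\,d\nu.
\]
In particular $|\mean(\nu)|\leq\ell\sqrt d\leq1$. If~$t_j$ are the Poisson times and~$J_j$ the corresponding jumps,
\begin{equation}
\label{eq:path}
\begin{aligned}
u_t-\zeta&=(u_0-\zeta)\cos t+v_0\sin t+\sum_{t_j\leq t}\sin(t-t_j)J_j,\\
v_t&=-(u_0-\zeta)\sin t+v_0\cos t+\sum_{t_j\leq t}\cos(t-t_j)J_j.
\end{aligned}
\end{equation}
Introduce
\[
H(t)=\E\,\KL\big(\Law(u_t,v_t\,|\,\zeta)\,\big|\,\nu\otimes\gamma\big),\qquad\oH=\sup_{0\leq t\leq\pi}H(t),
\]
so that $H(0)=H$ and $\KL(\rho K_t|\nu)\leq H(t)$. For a fixed time~$t$, we write $(u,v)=(u_t,v_t)$, and denote by $\xi,r,n,G,s,\cA,J$ the objects which~\eqref{eq:rns}--\eqref{eq:jump} would produce from this state with fresh randomness. The symbol~$\E_t$ indicates the time at which they are taken.

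\medskip\noindent\emph{Step 1: entropy balance.}
Given~$\zeta$, the flow preserves $\Gamma=\Norm(\zeta,\Id_d)\otimes\gamma$. Let~$q_t$ be the density of $\Law(u_t,v_t\,|\,\zeta)$ with respect to~$\Gamma$, and $\Ent(q)=\int q\log q\,d\Gamma$. We check in Appendix~\ref{app:derivative} that~$q_t$ exists and is positive, that $\oH<+\infty$, and that $t\mapsto\Ent(q_t)$ is absolutely continuous, with
\begin{equation}
\label{eq:derivative}
\frac{d}{dt}\Ent(q_t)=\E_t\left[\log q_t(u,v+J)-\log q_t(u,v)\,\middle|\,\zeta\right].
\end{equation}

Fix $(\zeta,u,\xi)$ with $|n|\leq1$. The pair $(v,G)$ then has a density proportional to $q_t(u,v)$ with respect to the standard Gaussian measure on~$\R^{d+1}$. Under the latter measure, $s$ has law~$\Norm(0,1)$ and is independent of $v_\perp=v-sn$. Conditionally on~$v_\perp$ and on the event~$\cA$, the variable~$s$ therefore has a density $k(s)\propto q_t(u,v_\perp+sn)$ with respect to~$\gamma_A$. Define
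\[
M=\E_t\left[s\one_{\cA}\,\middle|\,\zeta,u,\xi,v_\perp,\one_{\cA}\right].
\]
This variable vanishes outside~$\cA$, equals the mean of~$k\gamma_A$ on~$\cA$, and satisfies $|M|\leq A$. The jump keeps~$v_\perp$ fixed and replaces~$s$ by~$S$. The inequality $\log k\leq k-1$, and~\eqref{eq:T2} for the centered $1$-strongly log-concave measure~$\gamma_A$, give
\[
\int\left(1-\frac SA\right)\log k(S)\,\gamma_A(dS)-\int k\log k\,d\gamma_A\leq-\frac MA-\frac{M^2}{2}.
\]
The expectation of~\eqref{eq:derivative} is thus at most $-\E_t[s\one_{\cA}]/A-\E_t[M^2]/2$.

On the other hand, $H(t)-\E\,\Ent(q_t)$ is equal to $\E[V(u_t)+\zeta\cdot u_t]$ up to an additive constant. The derivative of this quantity is
\[
\E_t[(\nabla V(u)+\zeta)\cdot v]=\E_t[r\cdot v]-\E_t[\xi\cdot v]=\frac1A\E_t[s]-\E_t[\xi\cdot v].
\]
The terms in~$s$ cancel on~$\cA$, and we obtain
\begin{equation}
\label{eq:balance}
H'(t)+\frac12\E_t\left[M^2\right]\leq\frac1A\E_t\left[|s|\one_{\cA^c}\right]-\E_t[\xi\cdot v].
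\end{equation}

\medskip\noindent\emph{Step 2: effect of the truncations.}
By~\eqref{eq:T2} applied conditionally on $(\zeta,u)$, we can couple~$v$ with a vector $v^\circ\sim\gamma$ independent of $(\zeta,u)$, in such a way that $Y=|v-v^\circ|$ satisfies $\E Y^2\leq2\oH$. The noise~$\xi$ is drawn afterwards, given~$u$, so that~$v^\circ$ is independent of $(\zeta,u,\xi)$. In particular,
\begin{equation}
\label{eq:bias_term}
|\E_t[\xi\cdot v]|=|\E_t[\xi\cdot(v-v^\circ)]|\leq\rme^{-A/2}\,\E Y\leq\chi\oH+\rme^{-A/2}.
\end{equation}
We may also write $(\nabla V(u)+\xi)\cdot v^\circ=|\nabla V(u)+\xi|\,G'$, with $G'\sim\Norm(0,1)$ independent of $(\zeta,u,\xi)$. Similarly, couple~$u_0$ with $u^\circ\sim\nu$ so that $\E|u_0-u^\circ|^2\leq2H$, the pair $(u_0,u^\circ)$ being independent of~$\zeta$.

Let $R=\sqrt d+A$ and $X=(|u|-R)_+$, so that $|\nabla V(u)|\leq\ell R+\ell X$. By~\eqref{eq:conc}, $\nu(|u|>\sqrt d+a)\leq\rme^{-a^2/2}$ for $a\geq0$. Together with~\eqref{eq:T2} and Assumption~\ref{ass:local}, this gives
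\begin{equation}
\label{eq:X}
\E X^2\leq4\oH+C\rme^{-A},\qquad\ell^2R^2\leq2\chi,\qquad A\left(\ell R+|\xi|+|\zeta|\right)\leq\frac12.
\end{equation}
We decompose
\[
r\cdot v=(\nabla V(u)+\xi)\cdot v^\circ+\nabla V(u)\cdot(v-v^\circ)+\xi\cdot(v-v^\circ)+\zeta\cdot v,
\]
and use~\eqref{eq:path} for the last term. Denoting by~$\mathsf{N}$ the number of Poisson times in $[0,\pi]$, we find that $|s|\leq Z_0+Z_1+Z_2$ and $|n|\leq1/2+Z_1$, where
\[
\begin{aligned}
Z_0&=|G|+|G'|+A|\zeta\cdot v_0|+A|\zeta\cdot(u^\circ-\zeta)|+4\mathsf{N},\\
Z_1&=A\ell X(1+|G'|)+A\ell RY+A|\xi\cdot(v-v^\circ)|+A|\zeta\cdot(u_0-u^\circ)|,\\
Z_2&=A\ell XY.
\end{aligned}
\]
Since $A|\zeta|\leq1$ and $|\mean(\nu)|\leq1$, each of the five terms of~$Z_0$ has an exponential moment of order~$5$ bounded by an absolute constant (use~\eqref{eq:conc} for the fourth one). H\"older's inequality gives $\E\,\rme^{Z_0}\leq C$. The bounds on the second moments of~$\xi$ and~$\zeta$ give
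\[
\E\left[(\xi\cdot(v-v^\circ))^2\right]\leq2\chi\oH,\qquad\E\left[(\zeta\cdot(u_0-u^\circ))^2\right]\leq6\chi H,
\]
and hence, with~\eqref{eq:X}, $\E[Z_1^2+Z_2]\leq C(A^2\chi\oH+\rme^{-A})$.

Set $\Xi=Z_0\one_{\{Z_0>A/2\}}+Z_1^2+Z_2$. The event~$\cA$ occurs when $Z_0\leq A/2$ and $Z_1,Z_2\leq1/2$, so that $\Xi\geq1/4$ on~$\cA^c$. Moreover $|s|\leq A+\Xi$. Therefore
\begin{equation}
\label{eq:bad}
\E_t\left[\left(1+\frac{|s|}{A}\right)\one_{\cA^c}\right]\leq9\,\E\,\Xi\leq C\left(A^2\chi\oH+\rme^{-A/4}\right).
\end{equation}
We insert~\eqref{eq:bias_term} and~\eqref{eq:bad} in~\eqref{eq:balance} and integrate. As $A^2\chi=\varepsilon/C_0$, we get, for~$C_0$ large,
\[
H(t)+\frac12\int_0^t\E_{t'}\left[M^2\right]dt'\leq H+\frac\varepsilon2\,\oH+C\rme^{-A/4}.
\]
This first shows that $\oH\leq2H+C\rme^{-A/4}$, and then that the right hand side is at most $(1+\varepsilon)H+\iota$. We have proved~\eqref{eq:local_entropy}, together with
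\begin{equation}
\label{eq:dissipation}
\oH\leq2H+C\rme^{-A/4},\qquad\int_0^\pi\E_t\left[M^2\right]dt\leq2\cD.
\end{equation}

\medskip\noindent\emph{Step 3: evolution of the mean.}
Let~$\vartheta$ be the variance of~$\gamma_A$, so that $0\leq1-\vartheta\leq C\rme^{-A}$ and $\E S=-\vartheta/A$. Since~$r$ is a function of $(\zeta,u,\xi)$,
\[
\E_t[J]=-\E_t[r]+\E_t[r\Psi],\qquad\Psi=1-\vartheta\one_{\cA}-AM.
\]
The first line of~\eqref{eq:path} and the compensation formula for the Poisson process give $\E[u_0+u_\pi]=2\E\zeta+\int_0^\pi\E_t[J]\sin t\,dt$. As $\int_0^\pi\sin t\,dt=2$, the terms in~$\E\zeta$ cancel, and
\begin{equation}
\label{eq:mean_identity}
\E[u_0+u_\pi]-2\mean(\nu)=\int_0^\pi\left(\left[\int\nabla V\,d\nu-\E_t\nabla V(u)\right]-\E_t[\xi]+\E_t[r\Psi]\right)\sin t\,dt.
\end{equation}
The first two terms of the integrand have squared norms at most $2\ell^2\oH$ and~$\rme^{-A}$. For the third one, fix a unit vector~$\theta$. Then $|\theta\cdot r|\leq(|\theta\cdot\xi|+|\theta\cdot\zeta|+\ell R)+\ell X$, and the quantity in parentheses has second moment at most~$C\chi$. Besides, $|\Psi|\leq1+A^2$ and $|\Psi|\leq\one_{\cA^c}+(1-\vartheta)+A|M|$. The Cauchy--Schwarz inequality, \eqref{eq:X} and~\eqref{eq:bad} lead to
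\[
|\E_t[r\Psi]|^2\leq C\chi\,\E_t\left[\Psi^2\right]+CA^4\ell^2\,\E X^2\leq C\left(A^2\chi\,\E_t\left[M^2\right]+A^4\chi^2\oH+\rme^{-A/4}\right).
\]
By~\eqref{eq:dissipation}, the squared norm of~\eqref{eq:mean_identity} is at most $C(A^2\chi\cD+A^4\chi^2H+\rme^{-A/4})$. This gives~\eqref{eq:local_mean} for~$C_0$ large enough.
\end{proof}

The same dynamics, stopped after a quarter of a period, can be used to draw from~$\nu$.

\begin{lemma}
\label{lem:quarter}
The law obtained after~$A$ iterations of~$K_{\pi/2}$, from any initial point, is within total variation distance $5\rme^{-A/10}$ of~$\nu$.
\end{lemma}

\begin{proof}
With probability $\rme^{-\pi/2}\geq1/5$ there is no Poisson time in $[0,\pi/2]$, and then $w_{\pi/2}=z+v_0$ does not depend on~$w_0$. The kernel~$K_{\pi/2}$ therefore contracts total variation distances by a factor~$4/5$. By~\eqref{eq:local_entropy} with $\rho=\nu$, we have $\TV(\nu K_{\pi/2},\nu)\leq\sqrt{\iota/2}$. The distance after~$A$ iterations is then at most $(4/5)^A+5\sqrt{\iota/2}$.
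\end{proof}

\section{Sampling the target measure}
\label{sec:global}

We describe the complete algorithm in Section~\ref{sec:method}. It is made of epochs, each of which resembles a Hamiltonian trajectory of random length. Section~\ref{sec:pairs} contains an entropy inequality which does not involve the dynamics. We use it in Section~\ref{sec:contraction} to show that an epoch contracts the relative entropy, and we count the queries in Section~\ref{sec:count}.

\subsection{Description of the method}
\label{sec:method}

The parameters are
\[
A=\left\lceil C_2\log(\Lambda/\delta)\right\rceil,\qquad N=\left\lceil C_1A^3\Lambda\right\rceil,\qquad h=\frac{20}{N},\qquad\varepsilon=\frac{1}{100N}.
\]
Given~$C_0$ and~$C_1$, we choose~$C_2$ so large that $A\geq C_0$ and
\begin{equation}
\label{eq:A_large}
\rme^{-A/10}\leq(\delta/N)^4.
\end{equation}

Consider $(x,w)\sim\mu\otimes\gamma$ and $y=x-hw$, and denote by~$\Pi$ the law of $(y,w)$. The law of~$y$ is $\mu_h=\mu*\Norm(0,h^2\Id_d)$. We write its density as~$\rme^{-F}$, and recall that $(1+h^2)^{-1}\Id_d\leq\nabla^2F\leq\kappa\Id_d$ (see for instance Proposition~2.1 in~\cite{CCLZ26}). In particular, $F$ is $1/2$-strongly convex. The law of~$w$ given~$y$ is
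\[
\nu_y(dw)\propto\exp\left(-U_y(w)-\frac{|w|^2}{2}\right)dw,\qquad U_y(w)=f(y+hw).
\]
Differentiating $\rme^{-F(y)}\propto\int\rme^{-f(y+hw)}\gamma(dw)$ and integrating by parts shows that
\begin{equation}
\label{eq:tweedie}
\mean(\nu_y)=-h\nabla F(y).
\end{equation}
A query for~$\nabla U_y$ at~$w$ is answered by querying~$\nabla f$ at $y+hw$ and multiplying the result by~$h$. Let~$K_t^y$ be the associated kernel of Section~\ref{sec:dynamics}.

\paragraph{One epoch.} Given a point~$y_0$, draw $w_0\sim\nu_{y_0}$ and compute, for $0\leq k\leq N$,
\begin{equation}
\label{eq:scheme}
\left\{\begin{aligned}
w_k'&\sim K_\pi^{y_k}(w_k,\cdot),\\
x_{k+1}&=y_k+hw_k',\\
y_{k+1}&=x_{k+1}+hw_k',\\
w_{k+1}&=-w_k'.
\end{aligned}\right.
\end{equation}
Draw independently an index $k\in\{0,\dots,N\}$ with probability $\omega_k=\frac2N\sin^2(\pi k/N)$, and a vector $G\sim\gamma$. The epoch returns $y_k$, $y_{k+1}$ or $x_{k+1}+hG$, with respective probabilities $1/6$, $1/6$ and~$2/3$.

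\paragraph{The algorithm.} Start from $y\sim\Norm(0,(1+h^2)\Id_d)$ and perform~$A$ epochs in succession. From the last point~$y$, draw $w\sim\nu_y$ and return $y+hw$. We call this the \emph{ideal} algorithm. In the actual algorithm, each of the $A+1$ draws from a measure~$\nu_y$ is replaced by~$A$ iterations of~$K_{\pi/2}^y$ started from~$0$, and the computation is stopped, with output~$0$, if it requires more than $9A^2N$ queries.

\paragraph{Truncation of the noise.} For the analysis, we replace the law of the noise in Assumption~\ref{ass:noise} by its conditional law given $|\xi|\leq A\tau$. The discarded event has probability at most~$2\rme^{-A}$. The conditioned noise has second moment matrix at most $2\sigma^2\Id_d$ and, by the Cauchy--Schwarz inequality, a mean of norm at most $2\sigma\rme^{-A/2}$. With $\ell=h^2\kappa$, the choice of~$N$ ensures that
\[
hA\tau\leq\frac{20}{C_1A^2},\qquad2h^2\sigma^2+\ell+\ell^2d\leq C\left(\frac{\Lambda}{N^2}+\frac{\Lambda^3}{N^4}\right)\leq\frac{C}{C_1A^3N}.
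\]
In view of~\eqref{eq:A_large}, Assumption~\ref{ass:local} then holds for every~$U_y$, provided~$C_1$ is large enough. We work with this truncated oracle until the last step of Section~\ref{sec:count}.

\subsection{An entropy inequality for symmetric pairs}
\label{sec:pairs}

We rely on three classical results, in which Hessians of convex functions are understood in the sense of Alexandrov.
\begin{itemize}
\item[(a)] If~$\rho$ and~$\rme^{-F}$ are probability densities with finite second moments, there is a convex function~$\Phi$ such that~$\nabla\Phi$ maps~$\rho$ to~$\rme^{-F}$, and $\rho=\rme^{-F\circ\nabla\Phi}\det\nabla^2\Phi$ holds $\rho$-almost everywhere (see Theorems~2.12 and~4.8 in~\cite{Villani03}).
\item[(b)] If $\psi:\R^d\to\R$ is convex and $\varphi\geq0$ is Borel, then $\int\varphi(\nabla\psi)\det\nabla^2\psi\leq\int\varphi$ (see Section~4 in~\cite{McCann97}).
\item[(c)] If~$\psi$ is even and convex with $0<\int\rme^{-\psi}<+\infty$, its Legendre transform~$\psi^*$ satisfies $\int\rme^{-\psi}\int\rme^{-\psi^*}\leq(2\pi)^d$. This is Ball's functional Santal\'o inequality (see~\cite{AKM04}).
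\end{itemize}

\begin{lemma}
\label{lem:pairs}
Let $(x,p)\in\R^{2d}$ be a random vector with a regular law and finite second moments. Set $y^\pm=x\pm hp$ and $\rho=\frac12(\Law(y^+)+\Law(y^-))$, and assume that $\KL(\rho|\mu_h)<+\infty$. Let $D(y)=y-\nabla\Phi(y)$, with~$\Phi$ given by~\emph{(a)}, and $H_p=\E\,\KL(\Law(p\,|\,x)\,|\,\gamma)$. Then
\begin{equation}
\label{eq:pairs}
\KL(\rho|\mu_h)+\frac14\int|D|^2d\rho\leq2H_p+\int\nabla F\cdot D\,d\rho-\frac1{2h}\E\left[p\cdot\left(D(y^+)-D(y^-)\right)\right].
\end{equation}
\end{lemma}

This is a finite difference counterpart of the stress estimate in Section~5 of~\cite{Lu26}. It has no remainder in~$h$, although~$D$ need not be smooth. The inequality~\eqref{eq:affine} in the proof is a known functional affine isoperimetric inequality (see~\cite{CFGLSW16}), whose short derivation we include.

\begin{proof}
By~(a), $\log\det\nabla^2\Phi=\log\rho+F\circ\nabla\Phi$ belongs to $L^1(\rho)$. The strong convexity of~$F$ gives
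\begin{equation}
\label{eq:MA}
\KL(\rho|\mu_h)=\int\left(F-F\circ\nabla\Phi+\log\det\nabla^2\Phi\right)d\rho\leq\int\left(\nabla F\cdot D-\frac{|D|^2}{4}+\log\det\nabla^2\Phi\right)d\rho.
\end{equation}
The function~$\Phi$ is finite everywhere since~$\rho$ has full support. Its gradient has a dense range since~$\mu_h$ has full support, so that $\Phi(y)-|y|$ is bounded from below. For fixed~$x$, the function
\[
\psi_x(p)=\frac{\Phi(x+hp)+\Phi(x-hp)}{2h^2}
\]
is therefore even and convex, with $0<\int\rme^{-\psi_x}<+\infty$. Since $p\cdot\nabla\psi_x=\psi_x+\psi_x^*(\nabla\psi_x)$, the Cauchy--Schwarz inequality, (b) and~(c) imply that
\begin{equation}
\label{eq:affine}
\int\rme^{-p\cdot\nabla\psi_x(p)/2}\sqrt{\det\nabla^2\psi_x(p)}\,dp\leq\left(\int\rme^{-\psi_x}\int\rme^{-\psi_x^*}\right)^{1/2}\leq(2\pi)^{d/2}.
\end{equation}
In other words, $\int\rme^{\varphi_x}d\gamma\leq1$ for $2\varphi_x(p)=|p|^2-p\cdot\nabla\psi_x(p)+\log\det\nabla^2\psi_x(p)$. Now $\nabla^2\psi_x(p)=\frac12(\nabla^2\Phi(y^+)+\nabla^2\Phi(y^-))$ almost everywhere, and $\log\det$ is concave, so that
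\[
2\varphi_x(p)\geq\frac1{2h}\,p\cdot\left(D(y^+)-D(y^-)\right)+\frac12\log\det\nabla^2\Phi(y^+)+\frac12\log\det\nabla^2\Phi(y^-).
\]
The right hand side is integrable. The variational inequality, applied conditionally on~$x$, gives $\E\,\varphi_x(p)\leq H_p$. This bounds $\int\log\det\nabla^2\Phi\,d\rho$ in~\eqref{eq:MA} and proves~\eqref{eq:pairs}.
\end{proof}

\subsection{Contraction of the relative entropy}
\label{sec:contraction}

\begin{proposition}
\label{prop:epoch}
Suppose that~$y_0$ has a regular law with $H_0=\KL(\Law(y_0)|\mu_h)<+\infty$, and set $\iota'=\iota/\varepsilon^2$. Then the output~$\widetilde y$ of an ideal epoch has a regular law, and
\[
\KL(\Law(\widetilde y)|\mu_h)\leq\frac34\left(H_0+\iota'\right).
\]
Moreover, $\KL(\Law(y_k)|\mu_h)\leq2(H_0+\iota')$ for $0\leq k\leq N$.
\end{proposition}

The strategy is to apply Lemma~\ref{lem:pairs} to the pair $(y_k,y_{k+1})$ at the random index~$k$. After a summation by parts, the last two terms of~\eqref{eq:pairs} combine into the quantity estimated in~\eqref{eq:local_mean}. Only one transport map is needed for the whole epoch.

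\begin{proof}
Let $H_k=\KL(\Law(y_k,w_k)|\Pi)$, which agrees with the above definition for $k=0$. The map $(y,w)\mapsto(y+2hw,-w)$ preserves~$\Pi$, since it reads $(x,w)\mapsto(x,-w)$ in the variables $(x,w)$. Hence $H_{k+1}=\KL(\Law(y_k,w_k')|\Pi)$. We apply Proposition~\ref{prop:local} conditionally on~$y_k$, and denote by $\cD_k\geq0$ the expectation of the corresponding dissipation. By induction the laws of $(y_k,w_k)$ are regular, and the chain rule gives
\[
H_{k+1}+\iota'+\cD_k\leq(1+\varepsilon)(H_k+\iota').
\]
Since $(1+\varepsilon)^{N+1}\leq1.03$, it follows that
\begin{equation}
\label{eq:Hstar}
\forall k\leq N+1,\qquad H_k+\iota'+\sum_{j<k}\cD_j\leq H_\star:=1.03\,(H_0+\iota').
\end{equation}
This proves the last assertion. By~\eqref{eq:tweedie}, \eqref{eq:local_mean} and~\eqref{eq:T2}, the vectors
\[
a_k=\E[w_k+w_k'\,|\,y_k]+2h\nabla F(y_k),\qquad b_k=\E[w_k'-w_k\,|\,y_k]
\]
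satisfy
\begin{equation}
\label{eq:ab}
\E|a_k|^2\leq\varepsilon\cD_k+\varepsilon^2H_\star,\qquad\E|b_k|^2\leq8H_\star.
\end{equation}

We use Lemma~\ref{lem:pairs} with $(x,p)=(x_{k+1},w_k')$, where~$k$ is the random index. Then $y^-=y_k$ and $y^+=y_{k+1}$. As $\omega_0=\omega_N=0$,
\[
\rho=\sum_{k=1}^N\overline\omega_k\Law(y_k),\qquad\overline\omega_k=\frac{\omega_k+\omega_{k-1}}{2}.
\]
By convexity, $\KL(\rho|\mu_h)\leq H_\star$ and
\begin{equation}
\label{eq:split}
\KL(\Law(x)|\mu)+H_p=\KL(\Law(x,p)|\mu\otimes\gamma)\leq H_\star,
\end{equation}
so that the hypotheses of the lemma hold. Let~$I$ be the sum of the last two terms of~\eqref{eq:pairs}. Since $w_{k+1}=-w_k'$,
\[
\begin{aligned}
2hI&=\sum_{k=1}^N\E\left[\left(2h\overline\omega_k\nabla F(y_k)+\omega_kw_k'+\omega_{k-1}w_k\right)\cdot D(y_k)\right]\\
&=\sum_{k=1}^N\E\left[\left(\overline\omega_ka_k+\frac{\omega_k-\omega_{k-1}}{2}\,b_k\right)\cdot D(y_k)\right].
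\end{aligned}
\]
The weights satisfy $\overline\omega_k\leq2/N$ and
\[
\sum_{k=1}^N\frac{(\omega_k-\omega_{k-1})^2}{4\overline\omega_k}\leq\sum_{k=1}^N\left(\sqrt{\omega_k}-\sqrt{\omega_{k-1}}\right)^2=4\sin^2\left(\frac{\pi}{2N}\right)\leq\frac{\pi^2}{N^2}.
\]
Writing $\|D\|^2=\int|D|^2d\rho$, we deduce from~\eqref{eq:Hstar}, \eqref{eq:ab} and the Cauchy--Schwarz inequality that
\[
2hI\leq\left(\sqrt{\frac{2\varepsilon}{N}+\varepsilon^2}+\frac{\pi\sqrt8}{N}\right)\sqrt{H_\star}\,\|D\|\leq\frac{10}{N}\sqrt{H_\star}\,\|D\|.
\]
With $h=20/N$, this gives $I\leq\sqrt{H_\star}\,\|D\|/4\leq\|D\|^2/4+H_\star/16$. Lemma~\ref{lem:pairs} therefore yields
\[
\KL(\rho|\mu_h)\leq2H_p+\frac{H_\star}{16}.
\]
The law of~$\widetilde y$ is the regular measure $\frac13\rho+\frac23\Law(x+hG)$. By convexity, data processing and~\eqref{eq:split},
\[
\KL(\Law(\widetilde y)|\mu_h)\leq\frac23\Big(H_p+\KL(\Law(x)|\mu)\Big)+\frac{H_\star}{48}\leq\frac{11}{16}H_\star\leq\frac34(H_0+\iota').\qedhere
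\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:count}

We repeatedly use~\eqref{eq:A_large}, together with $\kappa d\leq\Lambda^3\leq N^3$, $A\leq N$, and the fact that $N\geq C_1$ is large.

\paragraph{Accuracy of the ideal algorithm.} Normalize~$f$ so that $f(x_*)=0$. The initial relative entropy is at most
\[
\KL(\gamma|\mu)=\int f\,d\gamma+\log\int\rme^{-f}-\frac d2\log(2\pi\rme)\leq\frac\kappa2\left(d+|x_*|^2\right)\leq\kappa d.
\]
By Proposition~\ref{prop:epoch}, the relative entropy after~$j$ epochs is at most $(3/4)^j\kappa d+3\iota'$, with $\iota'=10^4N^2\rme^{-A/5}$. For $j=A$, this is at most $C\delta^4/N$. The final draw maps~$\mu_h$ to~$\mu$, so the ideal output is within total variation distance~$\delta/10$ of~$\mu$.

\paragraph{Conditional draws.} By Lemma~\ref{lem:quarter}, the ideal algorithm can be coupled with the one using iterations of~$K_{\pi/2}^y$ so that they visit the same points~$y$ and have the same output, except on an event of probability at most $5(A+1)\rme^{-A/10}\leq\delta/10$.

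\paragraph{Number of queries.} There are at most~$3AN$ calls to the kernels~$K_t^y$. In the ideal algorithm, each point~$y$ at which a kernel is called or a conditional draw is made satisfies $\KL(\Law(y)|\mu_h)\leq CN^3$, by Proposition~\ref{prop:epoch}. Hence $\E|y-x_*|^2\leq CN^3$ by~\eqref{eq:T2} and~\eqref{eq:conc}. Moreover $|\nabla U_y(0)|\leq h\kappa|y-x_*|\leq|y-x_*|$. By Markov's inequality, all these points satisfy $|\nabla U_y(0)|\leq2^A$, except with probability at most $CN^54^{-A}\leq\delta/10$. Similarly, no call involves more than~$A$ Poisson times, except with probability at most $CN^2\rme^{-A}\leq\delta/10$. Outside these events and the failure of the coupling, Lemma~\ref{lem:center} bounds the number of queries by $3AN(2A+6)\leq9A^2N$, so the computation is not stopped. With the truncated oracle, the actual algorithm is thus $4\delta/10$-accurate.

\paragraph{Return to the original oracle.} The actual algorithm makes at most $9A^2N$ queries, and the two oracles can be coupled so that they disagree with probability at most~$2\rme^{-A}$ at each query. This adds an error of at most $18A^2N\rme^{-A}\leq\delta/10$. Since $9A^2N\leq C\Lambda\log^5(\Lambda/\delta)$, the theorem is proved.\qed

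\section{Lower bound for Gaussian noise with unknown covariance}
\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Consider $f(x)=|x-m|^2/2$, so that $\mu=\Norm(m,\Id_d)$, and the oracle which returns $x-X$ with $X\sim\Norm(m,\sigma^2P)$. By~\eqref{eq:subG_tau}, this instance is admissible when $|m|^2\leq d$ and the projector~$P$ has rank at most $\tau^2/(4\sigma^2)$. The choice of the query points is irrelevant: the output~$Y$ of an algorithm is a randomized function of~$T$ independent copies $X_1,\dots,X_T$ of~$X$.

If~$P$ is known, then $T=\lceil\sigma^2\rceil$ queries give an exact sample, by adding an independent vector with law $\Norm(0,\Id_d-\sigma^2P/T)$ to the empirical mean. We recall in Section~\ref{sec:two_point} why this order is necessary, and show in Section~\ref{sec:random_projector} that order~$\tau$ is necessary when~$P$ is unknown.

\subsection{Contribution of the largest variance}
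\label{sec:two_point}

We use a two-point argument, as in~\cite{CBL22}. Take $P=e_1e_1^T$ and $m\in\{0,e_1\}$, with~$e_1$ a unit vector. The two targets are at total variation distance larger than~$0.38$, so the two laws of $(X_1,\dots,X_T)$ are at distance at least $0.38-2\delta\geq0.18$. Their relative entropy is $T/(2\sigma^2)$, and Pinsker's inequality gives $T\geq\sigma^2/8$. In particular $T\geq1$.

\subsection{Contribution of the trace}
\label{sec:random_projector}

The idea is to compare the squared norms of $Y-m$ on the range and on the kernel of a random projector of rank~$k$ in dimension~$2k$. The uncertainty on~$m$ creates an excess of order $\sigma^2k/T$ on the range. The algorithm can compensate for it only through the~$T$ directions it has observed, and gains at most order~$T$ in this way.

\paragraph{Reductions.} Replacing~$T$ by~$8T$, we may assume that $T\geq\max\{1,\sigma^2\}$. It remains to prove that $T\geq c\tau$. Let $k=\lfloor\tau^2/(8\sigma^2)\rfloor$, so that $2k\leq d$. If $k<16$, then $\tau\leq12\sigma\leq12T$. Otherwise $\sigma\sqrt k\geq\tau/4$, and it suffices to prove that $T\geq c\sigma\sqrt k$. This is clear if $T\geq k$, so we assume that $k\geq16$ and $T<k$. We choose~$m$ and~$P$ supported on the first~$2k$ coordinates, discard the other coordinates of~$Y$, and work in~$\R^{2k}$.

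\paragraph{A random instance.} Let~$P$ be a uniformly distributed projector of rank~$k$ and, given~$P$, let $m\sim\Norm(0,P)$. Denote by~$\mathcal{F}$ the $\sigma$-field generated by $X_1,\dots,X_T$ and~$Y$. Given $X_1,\dots,X_T$, the output is independent of $(m,P)$. Gaussian conjugacy then allows us to write
\[
m=\widehat m+\sqrt\lambda\,PG,\qquad\widehat m=\frac{1}{T+\sigma^2}\sum_{i=1}^TX_i,\qquad\lambda=\frac{\sigma^2}{T+\sigma^2}\in\left[\frac{\sigma^2}{2T},1\right],
\]
where~$G$ is a standard Gaussian vector independent of $(P,\mathcal{F})$. The observations almost surely span a subspace~$E$ of dimension~$T$ of the range of~$P$. The joint law of $(P,X_1,\dots,X_T)$ is invariant under orthogonal transformations. Given~$\mathcal{F}$, the range of~$P$ is therefore the sum of~$E$ and of a uniformly distributed subspace of dimension $k-T$ of~$E^\perp$.

\paragraph{The test statistic.} With $W=Y-\widehat m$, which is $\mathcal{F}$-measurable, define
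\[
Q=(Y-m)^T(2P-\Id_{2k})(Y-m)=W^T(2P-\Id_{2k})W-2\sqrt\lambda\,W\cdot PG+\lambda|PG|^2.
\]
Decompose $W=W_\parallel+W_\perp$ along $E\oplus E^\perp$. Given~$\mathcal{F}$, the first term has the law of
\[
|W_\parallel|^2+(2B-1)|W_\perp|^2,\qquad B\sim\mathrm{Beta}\left(\frac{k-T}{2},\frac k2\right),
\]
where $\E[2B-1]=-T/(2k-T)\geq-T/k$ and $\operatorname{Var}(2B-1)\leq2/k$. The second term is conditionally centered with variance at most~$4|W|^2$. The third one has conditional mean~$\lambda k$ and variance at most~$2k$. On the $\mathcal{F}$-measurable event $\mathcal{G}=\{|W|^2\leq16k\}$, the conditional mean $\overline Q=\E[Q\,|\,\mathcal{F}]$ thus satisfies
\begin{equation}
\label{eq:Qbar}
\overline Q\geq\lambda k-16T,\qquad\E\left[(Q-\overline Q)^2\,\middle|\,\mathcal{F}\right]\leq Ck.
\end{equation}

\paragraph{Comparison with an exact sample.} The instance is admissible when $|m|^2\leq2k$, which has probability at least $1-2/k$ by Chebyshev's inequality. We can therefore construct a vector~$Y^\circ$ with law $\Norm(m,\Id_{2k})$ given $(m,P)$, such that $\Prob(Y\neq Y^\circ)\leq\delta+2/k$. The statistic~$Q^\circ$ associated with~$Y^\circ$ is the difference of two independent~$\chi^2_k$ variables, so it has mean~$0$ and variance~$4k$. The event
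\[
\mathcal{E}=\left\{Y=Y^\circ,\ |Y^\circ-m|^2\leq4k,\ |PG|^2\leq2k\right\}
\]
is contained in~$\mathcal{G}$, and $\Prob(\mathcal{E}^c)\leq\delta+5/k\leq1/2$. Since~$Q^\circ$ and $(Q-\overline Q)\one_{\mathcal{G}}$ are centered, \eqref{eq:Qbar} and the Cauchy--Schwarz inequality give
\[
(\lambda k-16T)\,\Prob(\mathcal{E})\leq\E\left[\overline Q\one_{\mathcal{E}}\right]=-\E\left[Q^\circ\one_{\mathcal{E}^c}\right]+\E\left[(Q-\overline Q)\one_{\mathcal{G}\setminus\mathcal{E}}\right]\leq C\sqrt{\delta k+5}.
\]
As $\delta\leq\sigma^2$, $T\geq1$ and $\lambda\geq\sigma^2/(2T)$, we obtain $\sigma^2k\leq CT(T+\sigma\sqrt k)$. This implies that $T\geq c\sigma\sqrt k$, and completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Discussion and perspectives}
\label{sec:discussion}

The two terms of~\eqref{eq:main} have different origins. The first one is the number of queries needed to locate the target, in its noisiest direction, to within its own width. The second one is the number needed to remove the excess variance left by a noise whose shape is unknown. For sub-Gaussian noise, the second term dominates when $\sigma^2/\alpha\ll d$. The optimal number of queries is then smaller than the dimension, so that accurate sampling is possible before the observed gradients even span the space.

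Our bounds determine the total complexity only when~\eqref{eq:main} is at least of order $\kappa+\kappa^{2/3}d^{1/3}$, as in Corollary~\ref{cor:tight}. For weaker noise, the problem contains that of sampling with exact gradients, for which this additive term is not optimal; see~\cite{CCLZ26,OpenAI26}. It would be interesting to know whether it can be replaced by the exact gradient complexity while keeping~\eqref{eq:main}.

We did not try to optimize the logarithmic factors or the constants, and we have not tested the method numerically. The analysis also uses that the law of the noise depends only on the query point. It does not cover schemes which sweep through the data without replacement, for which successive errors are correlated and the answer may be different.

\appendix

\section{Proof of~\eqref{eq:derivative}}
\label{app:derivative}

We condition on~$\zeta$, and denote by~$\mathcal{R}_t$ the harmonic flow and by~$\mathcal{Q}$ the Markov kernel $(u,v)\mapsto(u,v+J)$. Under~$\Gamma$, and given $(u,\xi)$ with $|n|\leq1$, a jump keeps~$v_\perp$ fixed and multiplies the Gaussian density of~$s$ by $1-(s/A)\one_{\{|s|\leq A\}}\leq2$. Nothing happens when $|n|>1$. Hence $\Gamma\mathcal{Q}\leq2\Gamma$. For a probability density~$q$ with respect to~$\Gamma$, the measure $(q\Gamma)\mathcal{Q}$ therefore has a density~$\mathcal{Q}^*q$, and data processing gives
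\[
\Ent(\mathcal{Q}^*q)\leq\Ent(q)+\log2.
\]
Conditioning on the Poisson times and using convexity, we see that~$q_t$ exists and that $\Ent(q_t)\leq\Ent(q_0)+t\log2$. The measure~$\rho$ has a finite second moment by~\eqref{eq:T2}, and~$V$ grows at most quadratically. Thus~$\Ent(q_0)$ is bounded uniformly in~$\zeta$, and~\eqref{eq:path} shows that $\oH<+\infty$.

The process $\mathcal{R}_{-t}(u_t,v_t)$ is a pure jump process with rate~$1$, so that
\[
q_t\circ\mathcal{R}_t=q_0+\int_0^t(\mathcal{Q}^*q_{t'}-q_{t'})\circ\mathcal{R}_{t'}\,dt',\qquad q_t\circ\mathcal{R}_t\geq\rme^{-t}q_0>0.
\]
At almost every point of phase space, the chain rule in time then gives
\[
(q_t\log q_t)\circ\mathcal{R}_t-q_0\log q_0=\int_0^t\big[(\mathcal{Q}^*q_{t'}-q_{t'})(1+\log q_{t'})\big]\circ\mathcal{R}_{t'}\,dt'.
\]
Since $a\log^+b\leq a\log^+a+b\log^+b$ for $a,b\geq0$,
\[
(\mathcal{Q}^*q-q)(1+\log q)\leq\mathcal{Q}^*q\left(1+\log^+\mathcal{Q}^*q\right)+2q|\log q|.
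\]
For $q=q_{t'}$, the integral of the right hand side with respect to~$\Gamma$ is bounded uniformly in $t'\in[0,\pi]$ and~$\zeta$. We may therefore integrate with respect to~$\Gamma$, and then with respect to~$\zeta$, and exchange the integrals by Tonelli's theorem. The integrand is in fact absolutely integrable, because $\Ent(q_t)-\Ent(q_0)$ is bounded from below. As~$\mathcal{R}_{t'}$ preserves~$\Gamma$ and $\int(\mathcal{Q}^*q-q)\,d\Gamma=0$, we obtain
\[
\Ent(q_t)-\Ent(q_0)=\int_0^t\int(\mathcal{Q}^*q_{t'}-q_{t'})\log q_{t'}\,d\Gamma\,dt',
\]
which is the integrated form of~\eqref{eq:derivative}.

\end{document}
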